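\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Hyperbolic Convexity and Global Complexity\\ of Polyak Step Size Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a saddle point, a Polyak step can be arbitrarily long. We ask where such steps land in three models: phase retrieval, the symmetric two-component Gaussian mixture, and symmetric mixed linear regression. We show that, at every signal-to-noise ratio, a single change of variables makes all three population losses convex on the half-space around the true parameter. It follows that every population Polyak step in this half-space reduces the \emph{hyperbolic} distance to the true parameter, and that the iterates converge linearly from every point of it. For the two mixture models we extend the result to finite samples. Given $n\gtrsim d\log^3 n$ samples and one random initialization, the method reaches the minimax radius $\min\{(d/n)^{1/4},\sqrt{d/n}/\|\theta^*\|\}$ in $\mathcal O(\log n)$ iterations, uniformly over bounded $\theta^*$. The corresponding guarantees for the EM algorithm require polynomially many iterations. When $\|\theta^*\|\gtrsim(d/n)^{1/4}$, the iterates converge linearly to the global maximum likelihood estimator.
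\end{abstract}

\section{Introduction}

Consider estimating $\theta^*\in\R^d$ from $n$ i.i.d.\ observations by minimizing a sample loss $f_n$, and let $f=\E f_n$ be the population loss. Gradient descent with the Polyak step size~\cite{Polyak} iterates the first of the operators
\begin{align}\label{eq:operators}
F_n(\theta)=\theta-\frac{f_n(\theta)-\min f_n}{\|\nabla f_n(\theta)\|^2}\nabla f_n(\theta),\qquad
F(\theta)=\theta-\frac{f(\theta)-f(\theta^*)}{\|\nabla f(\theta)\|^2}\nabla f(\theta).
\end{align}
Ren, Cui, Atsidakou, Sanghavi and Ho~\cite{Ren} proved that it reaches the statistical radius in logarithmically many iterations, even when the Fisher information vanishes. Their examples are generalized linear models, Gaussian mixtures and mixed linear regression. In each they treat two extreme regimes, $\theta^*=0$ and $\|\theta^*\|\ge C$, and start in a ball on which $f$ is convex. On that ball $F$ contracts the Euclidean distance to $\theta^*$.

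Between these regimes the argument is unavailable. If $\theta^*$ is small but nonzero, then $f$ has a non-optimal critical point at distance $\|\theta^*\|$ from $\theta^*$, and $F$ has a pole there. For one-dimensional phase retrieval, for instance, $F(\theta)=(3\theta^2+\theta^{*2})/(4\theta)$. In high dimension a random initialization is nearly orthogonal to $\theta^*$, so it lies close to the hyperplane containing all the poles. We therefore ask:
\begin{quote}
\emph{When a Polyak step throws the iterate far away, is the progress made so far lost, or is there another distance in which the step still moves towards $\theta^*$?}
\end{quote}
There is a reason to look for such a distance. Multiplying the Euclidean metric by a positive function divides both the gradient and its squared length by that function, so the Polyak displacement is unchanged. Every conformal metric is thus as natural for the method as the Euclidean one. We show that the hyperbolic metric of the half-space $\{\ip{\theta}{\theta^*}>0\}$ answers the question.

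\medskip\noindent
\textbf{Complexity of the EM algorithm:} Global convergence of population EM is known for the symmetric Gaussian mixture~\cite{XHM,DTZ} and for mixed linear regression~\cite{KQCCD}. The closest finite-sample results are those of Wu and Zhou~\cite{WZ} and Kwon, Ho and Caramanis~\cite{KHC}. They cover random initialization and all bounded $\theta^*$, and they reach the minimax radius up to logarithmic factors. Their iteration counts grow like $\|\theta^*\|^{-2}$ and are polynomial in $n$ in the worst case; the conclusion of~\cite{KHC} asks for a cheaper alternative to EM in all regimes. The known fast guarantees for quasi-Newton steps~\cite{Jin} and for interleaved gradient and Polyak steps~\cite{DDJ,WCF} at singular minima are local.

\medskip\noindent
\textbf{Contribution.} Our results have two parts; see also Table~\ref{tab}.
\begin{enumerate}
\item \textbf{A hidden convexity.} The population losses of phase retrieval, the Gaussian mixture and mixed linear regression are convex functions of $(\|\theta\|^2,y)$, where $y$ is the component of $\theta$ orthogonal to $\theta^*$. This holds for every $\theta^*$. For any loss with this property, a Polyak step never increases the hyperbolic distance to $\theta^*$. In the three models, the basins of $\theta^*$ and $-\theta^*$ are exactly the two open half-spaces, and the linear rate does not deteriorate as $\theta^*\to0$.
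\item \textbf{Logarithmic complexity from a random start.} For the two mixture models, $\mathcal O(\log n)$ sample Polyak steps reach the minimax radius for every bounded $\theta^*$. We use no projection, step clipping or sample splitting. If $\min f_n$ is unknown, $\mathcal O(\log^2 n)$ steps suffice.
\end{enumerate}
Spectral estimators also attain the minimax radius; see~\cite[Appendix B]{WZ}. Our result shows that an unmodified gradient method on the likelihood does so in logarithmic time, and that it finds the global maximizer once the signal exceeds a constant multiple of $(d/n)^{1/4}$.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Method & Start & Signal & Iterations & Worst-case radius\\
\midrule
EM, Gaussian mixture~\cite{WZ} & random & bounded & $\sqrt n$ & $(d\log^3n/n)^{1/4}$\\
Two-stage EM, regression~\cite{KHC} & random & bounded & $\sqrt{n/d}$, up to logs & $(d\log^2n/n)^{1/4}$\\
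Polyak, both models~\cite{Ren} & local & zero or large & $\log(n/d)$ & $(d/n)^{1/4}$\\
Polyak, both models (here) & random & bounded & $\log n$ & $(d/n)^{1/4}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for the two symmetric mixture models at a fixed confidence level.}\label{tab}
\end{table}

\medskip\noindent
\textbf{Related ideas.} Convexity after a change of variables is a classical theme, notably for trust-region problems~\cite{Xia}. The first-order theory in~\cite{FHH} needs a change of variables with Lipschitz inverse, which fails here on the hyperplane containing the saddle points. Local geodesic convexity of matrix factorization is proved in~\cite{LG}. A Riemannian Polyak step on hyperbolic space is studied in~\cite{CB}; our algorithm is the Euclidean one and does not know the half-space. Our potential is a function of $\|\theta-\theta^*\|/\|\theta+\theta^*\|$, the ratio used by Schr\"oder and Cayley to analyze Newton's method for a complex quadratic~\cite{Cayley}. Decoupling a trajectory from the signs of the signal coordinate of the data is an idea of Chen, Chi, Fan and Ma~\cite{CCFM}, also used in~\cite{WZ}. Those works follow an auxiliary fixed-step trajectory. Polyak step sizes are very sensitive to the data near a pole, so we use an invariant convex set instead.

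\medskip\noindent
\textbf{Organization.} Section~\ref{sec:general} states the assumptions and general results, and Section~\ref{sec:examples} applies them to the three models. The general results are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} discusses their limits. The assumptions for the mixture models are verified in the Appendix.

\medskip\noindent
\textbf{Notation.} We take $d\ge2$ and $n\ge3$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Write $\theta^*=se$ with $s=\|\theta^*\|$ and $\|e\|=1$; if $s=0$, then $e$ is arbitrary. For $\theta=xe+y$ with $y\perp e$, put
\[
r=\|\theta\|,\qquad R=\sqrt{r^2+s^2},\qquad D=\min_\pm\|\theta\pm\theta^*\|,\qquad \Delta=f(\theta)-f(\theta^*).
\]
On $\HH=\{x>0\}$ we have $D=\|\theta-\theta^*\|$ and $R^2=D^2+2sx$. A prime or a subscript $t$ means evaluation at $\theta'$ or at the $t$-th iterate. We set $\eps=\sqrt{d/n}$, $\ell=\log n$ and $f_n^*=\min f_n$. By convention, a Polyak iteration stays at any point where the gradient vanishes.

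\section{Polyak Step Size Gradient Descent on a Half-Space}\label{sec:general}

\subsection{Assumptions}

Throughout, $f$ and $f_n$ are even $C^2$ functions, and $\theta^*$ is a global minimizer of $f$. Our main assumption replaces convexity.
\begin{description}
\item[(H.1)] (Hyperbolic convexity) For all $\theta\in\HH$, \ $\nabla^2f(\theta)\succeq \dfrac{\partial_xf(\theta)}{x}\,I_d$.
\end{description}
The map $\theta\mapsto(q,y)=(\|\theta\|^2,y)$ is a diffeomorphism from $\HH$ onto the convex set $\{q>\|y\|^2\}$. Let $\mathsf J$ be its Jacobian and write $f(\theta)=\Phi(q,y)$. Then
\[
\nabla f=2\Phi_q\theta+\nabla_y\Phi,\qquad \nabla^2f=\mathsf J^\top\nabla^2\Phi\,\mathsf J+2\Phi_qI_d .
\]
Hence \emph{(H.1) holds if and only if $\Phi$ is convex}. Segments in the coordinates $(q,y)$ correspond to arcs of circles and lines orthogonal to $\partial\HH$. These are the geodesics of the hyperbolic metric $\|d\theta\|/x$, although not parametrized by arc length. In particular, (H.1) makes all sublevel sets of $f$ in $\HH$ geodesically convex.

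The tangent-plane inequality for $\Phi$ gives $\Delta\le\Phi_q(q-s^2)+\ip{\nabla_y\Phi}{y}$, by continuity when $s=0$. Equivalently,
\begin{align}\label{eq:star}
\ip{\nabla f(\theta)}{V(\theta)}\ge\Delta(\theta),\qquad V(\theta):=\theta-\frac{R^2}{2x}e=\theta-\theta^*-\frac{D^2}{2x}e .
\end{align}

To obtain a rate, we need the value and the gradient to have the same local curvature scale.
\begin{description}
\item[(H.2)] (Growth) There are $c_1,c_2>0$ and a function $\lambda(\theta)$, positive where $D>0$, such that
$\Delta\ge c_1\lambda D^2$ and $\|\nabla f\|\le c_2\lambda D$ on $\R^d$.
\end{description}
The local assumptions of~\cite{Ren} correspond to $\lambda=D^\alpha$. Our examples have $\lambda=R^2$ or $\lambda=\min\{1,R^2\}$, which interpolate between $\alpha=2$ and $\alpha=0$.

The last two assumptions are used only for the sample iterates. Fix $\bar s\ge1$ and $\delta\in(0,1)$.
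\begin{description}
\item[(H.3)] (Curvature) We have $s\le\bar s$, the loss $f$ depends only on $(|x|,\|y\|)$, and (H.2) holds with $\lambda=\min\{1,R^2\}$. For constants $b_1\ge0$ and $b_2,c_3>0$, and all $\theta,\theta'$,
\begin{gather*}
-b_1s^2I_d-b_2\theta^*\theta^{*\top}=\nabla^2f(0)\preceq\nabla^2f(\theta)\preceq c_3I_d,\\
\|\nabla^2f(\theta)-\nabla^2f(\theta')\|\le c_3(\|\theta\|+\|\theta'\|)\|\theta-\theta'\|.
\end{gather*}
\item[(H.4)] (Stability) There are a random map $\Gamma:e^\perp\to\R^n$ with $\Gamma(0)=0$ and a uniform sign vector $\sigma\in\{\pm1\}^n$, independent of the pair $(f_n|_{e^\perp},\Gamma)$, such that
\[
\partial_xf_n(y)=\ip{\sigma}{\Gamma(y)}/\sqrt n\qquad(y\in e^\perp).
\]
With probability at least $1-\delta$, the map $\Gamma$ is $c_4$-Lipschitz and $\sup_\theta\|\nabla^2f_n(\theta)-\nabla^2f(\theta)\|\le c_4\eps$.
\end{description}
We write $\cE=\nabla f_n-\nabla f=\cE_xe+\cE_y$ with $\cE_y\perp e$. Constants may depend on $\bar s$, $\delta$ and the constants in the assumptions, but not otherwise on $n$, $d$ or $\theta^*$.

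\subsection{Global convergence rates}

Our potential function on $\HH$ is
\[
\Pi(\theta)=\|\theta-\theta^*\|^2/x .
\]
For $s>0$, the hyperbolic distance from $\theta$ to $\theta^*$ is $\operatorname{arcosh}(1+\Pi(\theta)/(2s))$. The first lemma applies to both the population and the sample steps.

\begin{lemma}\label{lem:step}
Let $\theta\in\HH$, $a,b>0$ and $g\in\R^d$ satisfy $\ip{g}{V(\theta)}\ge\frac{1+b}{2}a$. Put $v=-ag/\|g\|^2$ and $\theta'=\theta+v$. Then $\theta'\in\HH$ and
\[
D'^2+b\|v\|^2\le\frac{x'}{x}D^2 .
\]
If also $\|v\|\ge\gamma D$ for some $\gamma>0$, then $\Pi(\theta')\le\big(1+b\gamma^2/(1+\gamma)^2\big)^{-1}\Pi(\theta)$.
\end{lemma}

\begin{theorem}\label{thm:pop}
Under (H.1), $F$ maps $\HH$ into itself and $\Pi\circ F\le\Pi$. If (H.2) also holds, then for every $\theta^0\in\HH$ the iterates $\theta^{t+1}=F(\theta^t)$ satisfy
\[
\Pi_t\le\kappa^t\,\Pi_0,\qquad \|\theta^t-\theta^*\|\le\Pi_t+\sqrt{s\,\Pi_t},\qquad\text{where }\ \kappa=\Big(1+\frac{c_1^2}{(c_1+c_2)^2}\Big)^{-1}.
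\]
\end{theorem}

Both results are proved in Section~\ref{sec:pf1}. Thus a step that multiplies the Euclidean error by a large factor must multiply the signal coordinate $x$ by at least the square of that factor. If $s>0$ and $f$ is even in $x$, the hyperplane $e^\perp$ is invariant, so the basins of $\pm\theta^*$ are exactly $\pm\HH$.

For the sample iterates, the bound $\|\cE(\theta)\|\le c_4\eps\|\theta\|$ is too weak. At a random start $x\approx\|\theta\|/\sqrt d$, so using this bound would cost a factor $d$ in the sample size. The next lemma constructs a norm in which the initial $y$ is no larger than the initial $x$, and in which the noise is still small. Put
\[
\Lambda=\sqrt d/\delta,\qquad \nu(\theta)=s/R+\ell^{-1/2}.
\]

\begin{lemma}\label{lem:norm}
Assume (H.3), (H.4), $s\ge1/n$ and $\Lambda\le n$. Fix $z_0\in e^\perp$ with $\|z_0\|\le\Lambda$. With probability at least $1-2\delta$, the bounds in (H.4) hold and there is a norm $N$ on $e^\perp$ such that $N(z_0)\le1$, \ $N\le\|\cdot\|\le2\Lambda N$, and
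\[
|\cE_x(\theta)|+N(\cE_y(\theta))\le\frac{C\eps}{\nu(\theta)}\Big(|x|+N(y)+\frac{s}{\Lambda}\Big)\qquad\text{whenever }\|\theta\|\le n .
\]
\end{lemma}

The proof is in Section~\ref{sec:pf2}. In the main theorem we allow any lower bound $\tilde f\le f_n^*$ in place of the optimal value:
\begin{align}\label{eq:sample}
\theta_n^{t+1}=\theta_n^t-\frac{f_n(\theta_n^t)-\tilde f}{\|\nabla f_n(\theta_n^t)\|^2}\nabla f_n(\theta_n^t).
\end{align}

\begin{theorem}\label{thm:sample}
Assume (H.1)--(H.4). There are constants $C_*,C_1,C_2,C_3,C$ and $\bar\kappa<1$ with the following property. Let $n\ge C_*d\log^3n$ and $T=\lceil C_1\log n\rceil$, and draw $\theta_n^0$ uniformly from the unit sphere, independently of the data. Let $\bar\theta_n$ minimize $f_n$ among $\theta_n^0,\dots,\theta_n^T$. With probability at least $1-3\delta$, all of the following hold.
\begin{itemize}
\item[(a)] For every $\tilde f\le f_n^*$, \ $f_n(\bar\theta_n)-f_n^*\le\max\{4(f_n^*-\tilde f),\,C_2\,d/n\}$.
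\item[(b)] Every $\theta$ with $f_n(\theta)\le f_n^*+C_2d/n$, and in particular $\bar\theta_n$ when $\tilde f=f_n^*$, satisfies
\begin{align}\label{eq:radius}
\Delta(\theta)\le C\,\frac dn,\qquad \min_\pm\|\theta\pm\theta^*\|\le C\min\Big\{\Big(\frac dn\Big)^{1/4},\ \frac{1}{\|\theta^*\|}\sqrt{\frac dn}\Big\}.
\end{align}
\item[(c)] If $\|\theta^*\|\ge C_3(d/n)^{1/4}$, then $f_n$ has exactly two global minimizers. When $\tilde f=f_n^*$, one of them, $\widehat\theta_n$, satisfies $\|\theta_n^t-\widehat\theta_n\|\le C\bar\kappa^{\,t-T}\sqrt{d/n}/\|\theta^*\|$ for all $t\ge T$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pf3}. We add two comments.

\medskip\noindent
\textbf{Choice of the iterate:} The guarantee in~\cite{Ren} concerns the iterate closest to $\theta^*$, and cross-validation is proposed there to select it. Here the training loss makes the selection. In the regime of part (c) no selection is needed, since every iterate after time $T$ lies within the statistical radius.

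\medskip\noindent
\textbf{Unknown optimal value:} Part (a) holds simultaneously for all $\tilde f$, so we can use the restart scheme of Hazan and Kakade~\cite{HK}, with a different constant. Start from $\tilde f_0\le f_n^*$. In epoch $k$, run $T$ steps of~\eqref{eq:sample} from $\theta_n^0$ with $\tilde f=\tilde f_k$. Let $\bar f_k$ be the smallest loss in that epoch, and set $\tilde f_{k+1}=\tilde f_k+(\bar f_k-\tilde f_k)/5$.

Until some epoch achieves $\bar f_k\le f_n^*+C_2d/n$, part (a) places $\bar f_k-\tilde f_k$ between $f_n^*-\tilde f_k$ and $5(f_n^*-\tilde f_k)$. Hence $0\le f_n^*-\tilde f_{k+1}\le\frac45(f_n^*-\tilde f_k)$. If the initial gap is polynomial in $n$, the best point found in $\mathcal O(\log n)$ epochs therefore satisfies~\eqref{eq:radius}.

\section{Examples}\label{sec:examples}

We use the three models of~\cite{Ren}, with the known noise variance normalized to one.

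\subsection{Generalized linear model}

Let $X\sim\mathcal N(0,I_d)$ and $Y\mid X\sim\mathcal N((X^\top\theta^*)^2,1)$, and take $f(\theta)=\frac12\E(Y-(X^\top\theta)^2)^2$. Gaussian moment formulas give
\[
\Delta=\tfrac32(q-s^2)^2+2s^2\|y\|^2,\qquad \nabla f=6(q-s^2)\theta+4s^2y .
\]
The first expression is convex in $(q,y)$, which is (H.1). Also,
\begin{align}\label{eq:product}
(q-s^2)^2+4s^2\|y\|^2=\|\theta-\theta^*\|^2\|\theta+\theta^*\|^2\ge R^2D^2,
\end{align}
and $\|\nabla f\|\le(6r(r+s)+4s^2)D\le9R^2D$. So (H.2) holds with $\lambda=R^2$, $c_1=1/2$ and $c_2=9$.

\begin{corollary}
For phase retrieval, the conclusion of Theorem~\ref{thm:pop} holds for every $d$ and $\theta^*$, with a universal $\kappa<1$.
\end{corollary}

Isotropy is not needed for (H.1). If a symmetric matrix $A$ has top eigenpair $(s^2,e)$, then $\frac14\|\theta\theta^\top-A\|_F^2$ equals $\frac14(q-s^2)^2+\frac12y^\top(s^2I_d-A)y$ plus a constant, and so satisfies (H.1).

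\subsection{Mixture model}

Let $X_1,\dots,X_n$ be i.i.d.\ from $\mathbb P_{\theta^*}=\frac12\mathcal N(\theta^*,I_d)+\frac12\mathcal N(-\theta^*,I_d)$. Up to an additive constant, the negative log-likelihood is
\[
f_n(\theta)=\frac{\|\theta\|^2}{2}-\frac1n\sum_{i=1}^n\log\cosh(X_i^\top\theta),
\]
and $\Delta(\theta)=\mathrm{KL}(\mathbb P_{\theta^*}\,\|\,\mathbb P_\theta)$.

\begin{proposition}\label{prop:gmm}
This model satisfies (H.1) for every $\theta^*$. If $s\le\bar s$, it satisfies (H.2) and (H.3) with constants depending only on $\bar s$. If moreover $n\ge Cd\log^3n$, it satisfies (H.4), with $C$ and $c_4$ depending only on $\bar s$ and $\delta$.
\end{proposition}

The proof is in the Appendix. Theorems~\ref{thm:pop} and~\ref{thm:sample} now give the following.

\begin{corollary}\label{cor:gmm}
In the Gaussian mixture model with $\|\theta^*\|\le\bar s$:
\begin{itemize}
\item[(i)] The population Polyak iterates converge linearly to $\theta^*$ from every point of $\HH$, at a rate depending only on $\bar s$.
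\item[(ii)] If $n\ge C_*d\log^3n$, then with probability at least $1-3\delta$ the best of $\mathcal O(\log n)$ randomly initialized iterates of $F_n$ satisfies~\eqref{eq:radius}. If $\|\theta^*\|\ge C_3(d/n)^{1/4}$, the iterates also converge linearly to a global maximum likelihood estimator.
\end{itemize}
\end{corollary}

By~\cite[Theorem 10]{WZ}, the radius $(d/n)^{1/4}$ is minimax over bounded $\theta^*$, and $\sqrt{d/n}/s$ is minimax over $\|\theta^*\|=s$ when $(d/n)^{1/4}\lesssim s\le\bar s$. The total cost is $\mathcal O(nd\log n)$. For the restart scheme one can take $\tilde f_0=-\frac1{2n}\sum_i\|X_i\|^2$, because $\log\cosh u\le|u|$. The initial gap is then at most $|\tilde f_0|$, since $f_n^*\le f_n(0)=0$.

\subsection{Mixed linear regression}

Let $X\sim\mathcal N(0,I_d)$ and $Y\mid X\sim\frac12\mathcal N(X^\top\theta^*,1)+\frac12\mathcal N(-X^\top\theta^*,1)$. Up to an additive constant,
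\[
f_n(\theta)=\frac1n\sum_{i=1}^n\Big[\frac{(X_i^\top\theta)^2}{2}-\log\cosh(Y_iX_i^\top\theta)\Big].
\]

\begin{proposition}\label{prop:mlr}
All assertions of Proposition~\ref{prop:gmm} hold for mixed linear regression.
\end{proposition}

\begin{corollary}
Both parts of Corollary~\ref{cor:gmm} hold for mixed linear regression.
\end{corollary}

Proposition~\ref{prop:mlr} is also proved in the Appendix. The radius~\eqref{eq:radius} matches the lower bounds of~\cite{CYC}. Here the restart scheme can begin from $\tilde f_0=-\frac1{2n}\sum_iY_i^2$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:pop}}\label{sec:pf1}

Expanding the square and using $x'=x+\ip ev$, we get
\[
\|\theta'-\theta^*\|^2-\frac{x'}xD^2=2\ip{V(\theta)}{v}+\|v\|^2\le-(1+b)\frac{a^2}{\|g\|^2}+\|v\|^2=-b\|v\|^2 .
\]
As $v\ne0$, this forces $x'>0$. If $\|v\|\ge\gamma D$, then $D'\le D+\|v\|\le(1+1/\gamma)\|v\|$. Substituting this bound proves the last claim of the lemma.

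For the theorem, points with $\Delta=0$ are fixed by $F$. At other points of $\HH$, inequality~\eqref{eq:star} lets us apply the lemma with $g=\nabla f$, $a=\Delta$ and $b=1$. Under (H.2) we have $\|v\|=\Delta/\|\nabla f\|\ge(c_1/c_2)D$, which gives $\kappa$. Finally, $D^2=\Pi x\le\Pi(s+D)$ implies $D\le\Pi+\sqrt{s\Pi}$. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}\label{sec:pf2}

Let $w(S)=\E\sup_{u\in S}\ip{\mathbf g}{u}$ be the Gaussian width. We use three standard facts~\cite{Vershynin,BLM}. An $L$-Lipschitz map increases $w$ by a factor of at most $L$ (Sudakov--Fernique). The variance of $\sup_{u\in S}\ip{\mathbf g}u$ is at most $\sup_{u\in S}\|u\|^2$ (Gaussian Poincar\'e). Finally, $\E\sup_{u\in S}\ip\sigma u\le\sqrt{\pi/2}\,w(S)$.

Condition on $(f_n|_{e^\perp},\Gamma)$, and suppose that $\Gamma$ and the restriction of $\cE_y/\eps$ to $e^\perp$ are $c_4$-Lipschitz. This condition does not involve $\sigma$, and it is implied by the bounds in (H.4). Both maps vanish at $0$. Since $\nu\le2$ and $\|\theta\|\,\|\nabla\nu(\theta)\|\le1$, each of the maps $Q=\nu\cE_y/\eps$ and $Q=\nu\Gamma$ is $C$-Lipschitz on $e^\perp$ and satisfies
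\[
Q(0)=0,\qquad \|Q(y)\|\le C\big(s+\|y\|\ell^{-1/2}\big).
\]

\paragraph{A width estimate:} Let $\varrho_j=2^js/\Lambda$ for $0\le j\le j_*$, where $j_*\le C\ell$ is the first index with $\varrho_{j_*}\ge2n+s/\Lambda$. For a subset $S$ of the ball of radius $\Lambda$ in $e^\perp$, define
\[
Q[S]=\{\pm Q(\varrho_ju)/\varrho_j:\ u\in S,\ 0\le j\le j_*\}.
\]
For a fixed $j$ and a fixed sign, the corresponding piece has width at most $Cw(S)$ and radius at most $C\Lambda(2^{-j}+\ell^{-1/2})$. The squares of these radii sum to at most $C\Lambda^2$. Any finite family of random variables satisfies $\E\max_iZ_i\le\max_i\E Z_i+(\sum_i\operatorname{Var}Z_i)^{1/2}$. Therefore
\begin{align}\label{eq:width}
w(Q[S])\le C\,(w(S)+\Lambda).
\end{align}

\paragraph{An invariant convex set:} Put $G=\nu\cE_y/\eps$. For a small constant $\gamma>0$, define
\[
\cK_0=[-z_0,z_0],\qquad \cK_{i+1}=\operatorname{conv}\big(\cK_0\cup\gamma G[\cK_i]\big),\qquad \cK=\bigcup_i\cK_i .
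\]
The sets $\cK_i$ are symmetric, convex and increasing. They lie in the ball of radius $\Lambda$ if $\gamma G$ is $1$-Lipschitz. Width is unchanged by convex hulls and is subadditive over unions of sets containing $0$. So~\eqref{eq:width} gives $w(\cK_{i+1})\le\Lambda+C\gamma(w(\cK_i)+\Lambda)$. Taking $3C\gamma\le1$, induction and monotone convergence yield
\[
w(\cK)\le2\Lambda,\qquad \gamma G[\cK]\subset\cK .
\]
The set $\cK$ does not depend on $\sigma$. On $e^\perp$ we have $\partial_xf=0$, and hence $\cE_x=\ip\sigma\Gamma/\sqrt n$. Applying~\eqref{eq:width} to $Q=\nu\Gamma$ gives
\[
\E_\sigma\sup_{j,\ u\in\cK}\frac{|(\nu\cE_x)(\varrho_ju)|}{\varrho_j}\le\frac{C\Lambda}{\sqrt n}\le C\eps .
\]
By Markov's inequality, after enlarging $C$, the supremum is at most $C\eps$ with probability at least $1-\delta$. Intersect this event with the one in (H.4).

\paragraph{The norm:} Let $B$ be the unit ball of $e^\perp$, and let $N$ be the gauge of $\cK+B$. Then $N(z_0)\le1$ and $N\le\|\cdot\|\le2\Lambda N$. Given $\theta$ with $\|\theta\|\le n$, take the least $j$ with $\varrho_j\ge|x|+N(y)+s/\Lambda$; thus $\varrho_j$ is at most twice this sum. There is $u\in\cK$ with $\|\theta-\varrho_ju\|\le2\varrho_j$. At the point $\varrho_ju$ we have shown that $|\nu\cE_x|+N(\nu\cE_y)\le C\eps\varrho_j$. The map $\nu\cE$ is $C\eps$-Lipschitz on $\R^d$, so the same bound holds at $\theta$ with a larger constant. \qed

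\subsection{Proof of Theorem~\ref{thm:sample}}\label{sec:pf3}

We split at $s^2=C_0\eps$, where $C_0\ge1$. The constants are chosen in this order: $C_1$ and a constant $M$ introduced below, then $C_0$, then $C_2$, and last $C_*$ and $C_3$. In the proof of (a), the generic constants $c,C$ depend on none of these.

With probability at least $1-\delta$ we have $|x_0|\ge1/\Lambda$. The iteration commutes with $\theta\mapsto-\theta$, so we may assume $x_0\ge1/\Lambda$. We work on the event in (H.4) and, if $s^2>C_0\eps$, on the event of Lemma~\ref{lem:norm} with $z_0=y_0/x_0$. These events do not depend on $\tilde f$.

By (H.3), $\|\nabla^2f\|\le C\lambda$ and $\Delta\le C\lambda D^2$. By symmetry, $\nabla f=h_1xe+h_2y$. Here $h_1$ and $h_2$ are averages of second derivatives of $f$, along $e$ and orthogonal to $e$ respectively, at points of norm at most $r$. Hence
\begin{align}\label{eq:h}
|h_1|+|h_2|\le C\lambda,\qquad h_1\ge-Cs^2,\qquad |h_1+(b_1+b_2)s^2|+|h_2+b_1s^2|\le Cr^2 .
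\end{align}
Moreover $(h_2-h_1)\|y\|^2=\ip{\nabla_y\Phi}y\ge0$, because $\Phi(q,\cdot)$ is convex and even.

\paragraph{Function values and part (b):} Since $\cE(0)=0$, we have $\|\cE\|\le C\eps r$. Integrating from the nearer of $\pm\theta^*$ gives $|f_n(\theta)-f_n(\theta^*)-\Delta|\le C\eps RD$. If $r\le2\bar s$, then $R\le C\sqrt\lambda$. Otherwise $\lambda=1$ and $R\le3D$. In both cases
\begin{align}\label{eq:RD}
RD\le C(\sqrt\Delta+\Delta).
\end{align}
For small $\eps$ it follows that $|f_n(\theta)-f_n(\theta^*)-\Delta|\le\Delta/100+C\eps^2$. Thus $f_n$ attains its minimum, $0\le f_n(\theta^*)-f_n^*\le C\eps^2$, and
\begin{align}\label{eq:values}
|f_n(\theta)-f_n^*-\Delta|\le\Delta/100+C\eps^2 .
\end{align}
Part (b) follows from~\eqref{eq:values}, (H.2) and $R\ge\max\{s,D\}$.

\paragraph{Setup for part (a):} Suppose that (a) fails for some $\tilde f$. At an iterate $\theta$, write $a=f_n(\theta)-\tilde f$ and $g=\nabla f_n(\theta)$. If $C_2$ and $C_*$ are large, then~\eqref{eq:RD} and~\eqref{eq:values} show that all iterates up to time $T$ satisfy
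\begin{align}\label{eq:fail}
\Delta\ge\tfrac12C_2\eps^2,\qquad 0.9\Delta\le a\le1.35\Delta,\qquad \eps RD\le\Delta .
\end{align}
The last inequality gives $\|\cE\|\le C\Delta/D$, so $\|g\|\le C\lambda D$. Whenever $g\neq0$, the step size $\eta=a/\|g\|^2$ and the step $v=-\eta g$ therefore obey
\begin{align}\label{eq:long}
\eta\ge c/\lambda,\qquad \|v\|\ge cD .
\end{align}

\paragraph{Low signal, $s^2\le C_0\eps$:} Since $\Delta\le CR^4$, for large $C_2$ the first bound in~\eqref{eq:fail} forces $r\ge2s$ and $r^2\ge\eps$. In particular $r\le R\le3D$. By~\eqref{eq:star} and~\eqref{eq:h},
\[
\ip{\nabla f}\theta=\ip{\nabla f}{V}+h_1R^2/2\ge\Delta-Cs^2R^2
\]
on $\HH$. The resulting inequality extends to $\R^d$ by symmetry and continuity. Using~\eqref{eq:RD}, for large $C_2$ and $C_*$ we get
\[
\ip g\theta\ge\Delta-CC_0\eps RD\ge0.9\Delta\ge\tfrac23a .
\]
Hence $r'^2\le r^2-\|v\|^2/3\le(1-c)r^2$. For large $C_1$ this gives $r_T^2<\eps$, a contradiction.

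\paragraph{Larger signal, $s^2>C_0\eps$:} Put $\tau=\max\{\eps/s^2,\eps\ell^{3/2}\}$, which is as small as we wish when $C_0$ and $C_*$ are large. Considering $R\le1$ and $R>1$ separately gives
\begin{align}\label{eq:tau}
\frac{\eps}{\nu\lambda}\le\frac{\eps}{sR}+\eps\sqrt\ell\le\tau\Big(\frac sR+\frac1\ell\Big).
\end{align}
Let $z=y/x$ and $\omega=2rs/R^2\in[0,1]$. We choose constants $K,M_0\ge1$ below, and set $M=3(1+K)M_0$. We prove by induction on $t\le T$ that
\begin{align}\label{eq:inv}
x_t>0,\qquad N(z_t)\le M_0\exp(t/T)(1+K\omega_t)\le M,
\end{align}
and that every step before time $t$ satisfies, with $m=x'/x$,
\begin{align}\label{eq:fejer}
D'^2+\tfrac13\|v\|^2\le mD^2,\qquad \Pi'\le\kappa_0\Pi .
\end{align}
Here $\kappa_0<1$ is the constant given by Lemma~\ref{lem:step} with $b=1/3$ and~\eqref{eq:long}. Since $\|v\|^2=\eta a\ge c\eta\lambda D^2$, any step satisfying~\eqref{eq:fejer} also satisfies
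\begin{align}\label{eq:beta}
m\ge c,\qquad \beta:=\eta/m\le C/\lambda .
\end{align}
The claim holds at $t=0$ because $N(z_0)\le1$. Assume it up to time $t<T$.

\medskip\noindent\emph{Step 1: the noise at time $t$.} The quantity $R^2/x=\Pi+2s$ has not increased, so $r_t\le R_t^2/x_t\le C\Lambda\le n$.

Next we show $x_t\ge cs/(M\Lambda)$. By~\eqref{eq:inv}, $r_j\le3M\Lambda x_j$ for $j\le t$. Thus the bound holds at each time $j$ with $r_j\ge\min\{s,1\}$, including $j=0$. If $r_t<\min\{s,1\}$, let $j\in[1,t]$ be the first time with $r_j<\min\{s,1\}$. Then $x_j\ge cx_{j-1}$ by~\eqref{eq:beta}, and
\[
s^2/x_t\le R_t^2/x_t\le R_j^2/x_j\le2s^2/x_j .
\]
So $x_t\ge x_j/2\ge cs/(M\Lambda)$ in this case too. Dropping the index $t$, Lemma~\ref{lem:norm} now gives
\begin{align}\label{eq:noise}
|\cE_x|+N(\cE_y)\le CM\eps x/\nu .
\end{align}

\noindent\emph{Step 2: the next step satisfies~\eqref{eq:fejer}.} We have $V=\frac{x^2-s^2-\|y\|^2}{2x}e+y$, with $|x^2-s^2-\|y\|^2|\le3RD$ and $\|y\|\le D$. Using~\eqref{eq:noise} for $\cE_x$ and $\|\cE_y\|\le C\eps r$, we obtain
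\[
|\ip\cE V|\le CM\eps RD/\nu .
\]
If $r\le2s$, then $\nu\ge1/3$. By~\eqref{eq:RD} and~\eqref{eq:fail}, the right side is at most $\Delta/10$ for large $C_2$ and $C_*$. If $r>2s$, then $RD\le C\Delta/\lambda$, and by~\eqref{eq:tau} the right side is at most $CM\tau\Delta\le\Delta/10$. With~\eqref{eq:star} we get $\ip gV\ge0.9\Delta\ge\frac23a$. Lemma~\ref{lem:step} yields $x'>0$ and~\eqref{eq:fejer}, hence also~\eqref{eq:beta}.

\medskip\noindent\emph{Step 3: the evolution of $z$.} The update reads
\begin{align}\label{eq:z}
m=1-\eta h_1-\eta\cE_x/x,\qquad z'=\alpha z-\beta\cE_y/x,\qquad \alpha:=(1-\eta h_2)/m .
\end{align}
Fix $L\ge4$ with $\rho:=(\kappa_0+1/L)(1+1/L)<1$.

Suppose first that $\|z\|<L$. We have $|\alpha|\le C$ by~\eqref{eq:h} and~\eqref{eq:beta}. Also $\|\cE_y\|\le C\eps r\le C\lambda Lx$, since $\eps\le\min\{1,s^2\}\le\lambda$. Thus $N(z')\le\|z'\|\le CL$. Choosing $M_0\ge CL$ proves~\eqref{eq:inv} at time $t+1$ in this case.

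From now on let $\|z\|\ge L$, so that $r\le2\|y\|$. With $\zeta=CM\eps/(\nu\lambda)$, inequalities~\eqref{eq:beta} and~\eqref{eq:noise} give
\[
\beta\big(|\cE_x|+N(\cE_y)\big)/x\le\zeta,\qquad \beta\|\cE_y\|\le\zeta\|y\| .
\]
By~\eqref{eq:tau} we may assume $\zeta\le1/2$. Put $\alpha_0=\max\{|\alpha|-\zeta,0\}$. We need three bounds on $\alpha_0$.

\smallskip
(i) \emph{Always, $\alpha_0\omega\le\rho\,\omega'$.} Let $\Psi=R^2/(2sx)=1+\Pi/(2s)$. Then $\omega\Psi=r/x$ lies between $\|z\|$ and $(1+1/L)\|z\|$. In particular $\Psi\ge L$, so~\eqref{eq:fejer} gives $\Psi'\le(\kappa_0+1/L)\Psi$. By~\eqref{eq:z}, $\alpha_0\|z\|\le\|z'\|\le\omega'\Psi'$. Multiplying by $\omega/\|z\|$ proves the claim.

\smallskip
(ii) \emph{If $r\ge2s$, then $\alpha_0\le1$.} We have $\alpha=1-\beta(h_2-h_1)+\beta\cE_x/x\le1+\zeta$, which settles the case $\alpha\ge0$. Suppose $\alpha<0$ and $\alpha_0>0$. From $y'-y=(m\alpha-1)y-m\beta\cE_y$ we get $\|v\|\ge(1+m\alpha_0)\|y\|$. By~\eqref{eq:fejer},
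\[
4m\alpha_0\|y\|^2\le\|v\|^2\le3mR^2\le3m\cdot\tfrac54\cdot\tfrac{17}{16}\|y\|^2\le4m\|y\|^2 .
\]

(iii) \emph{For a small constant $c_0\in(0,1)$, if $r\le c_0s$ then $\alpha_0\le1-c$.} By~\eqref{eq:h}, $|h_2|+h_1\le-b_2s^2/2$. Hence $|\alpha|\le(1+\eta|h_2|)/m\le1-\beta b_2s^2/2+\zeta$. By~\eqref{eq:long},
\[
1=\beta(1/\eta-h_1-\cE_x/x)\le C\beta\lambda+\zeta,
\]
so $\beta\ge c/\lambda\ge c/(2s^2)$. This proves the claim. We enlarge $\rho<1$ so that it reads $\alpha_0\le\rho$.

\medskip\noindent\emph{Step 4: closing the induction.} We claim that, for a suitable constant $K$,
\begin{align}\label{eq:weight}
\alpha_0(1+K\omega)\le(1-cs/R)(1+K\omega').
\end{align}
For $r\le c_0s$ this follows from (i) and (iii). For $c_0s<r<2s$ we have $\omega\ge c$, so (i) bounds the left side by $\rho(K+C)\omega'$. Fix $K$ so large that $\rho(K+C)\le\sqrt\rho\,K$; then~\eqref{eq:weight} holds in this range. For $r\ge2s$, (i) and (ii) give $\alpha_0(1+K\omega/\rho)\le1+K\omega'$. Here $(1+K\omega)/(1+K\omega/\rho)\le1-c\omega$ and $\omega\ge s/R$, which proves~\eqref{eq:weight}. Neither $K$ nor $M_0$ was chosen in terms of $M$.

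By~\eqref{eq:inv},~\eqref{eq:z} and~\eqref{eq:weight},
\[
N(z')\le\alpha_0N(z)+2M\zeta\le M_0\exp(t/T)(1-cs/R)(1+K\omega')+2M\zeta .
\]
For small $\tau$, inequality~\eqref{eq:tau} gives $2M\zeta\le cs/R+1/T$. Since $\exp(1/T)\ge1+1/T$, we obtain~\eqref{eq:inv} at time $t+1$.

The induction shows that $\Delta_T\le CD_T^2=Cx_T\Pi_T\le C\Lambda^2\kappa_0^T$. For large $C_1$ this is less than $\eps^2$, contradicting~\eqref{eq:fail}. Part (a) is proved.

\paragraph{Part (c):} By (H.2), $\nabla^2f(\theta^*)\succeq cs^2I_d$. By (H.3) and (H.4), there is $c'\in(0,1)$ such that, for large $C_3$,
\[
cs^2I_d\preceq\nabla^2f_n(\theta)\preceq Cs^2I_d\qquad\text{whenever }\|\theta-\theta^*\|\le c's .
\]
By (b), all global minimizers and the point $\bar\theta_n$ lie within $C\eps/s\le c's/4$ of $\pm\theta^*$. So there are exactly two global minimizers. Let $\widehat\theta_n$ be the one near $\bar\theta_n$. On the ball of radius $c's/2$ around $\widehat\theta_n$, the loss $f_n$ is strongly convex with bounded condition number. Therefore
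\[
\|F_n(\theta)-\widehat\theta_n\|^2\le\|\theta-\widehat\theta_n\|^2-\frac{(f_n(\theta)-f_n^*)^2}{\|\nabla f_n(\theta)\|^2}\le(1-c)\|\theta-\widehat\theta_n\|^2 .
\]
The ball is invariant and contains $\bar\theta_n$, which proves (c). \qed

\section{Discussion}\label{sec:discussion}

For the three losses considered here, the long Polyak steps near saddle points make progress in the hyperbolic metric. This gives a global analysis that is uniform as the signal vanishes. Several questions remain.

First, our phase retrieval result concerns only the population loss, because its sample Hessian does not satisfy (H.4). Links $u\mapsto u^p$ with $p\ge3$ would need a different geometry. Along the signal axis their loss is a multiple of $(q^{p/2}-s^p)^2$ plus a constant, which is not convex in $q$ when $s>0$.

Second, when $\|\theta^*\|\lesssim(d/n)^{1/4}$ we control the iterate of smallest loss, and we do not prove that the last iterate converges. Our constants for the mixture models also depend on $\bar s$ and $\delta$, and we do not know whether $n\gtrsim d$ samples suffice.

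Finally, the half-space comes from the symmetry $\theta\mapsto-\theta$. It would be interesting to find an analogue of (H.1) for factorizations of higher rank or for mixtures with more components.

\appendix
\section{Proofs of Propositions~\ref{prop:gmm} and~\ref{prop:mlr}}

Set $Y\equiv1$ in the Gaussian mixture model, and let $W=YX$ in both models. Then
\[
f(\theta)=q/2-\E\log\cosh(W^\top\theta).
\]
So (H.1) says that $\E\log\cosh(W^\top\theta)$ is concave in $(q,y)$.

\subsection{Hyperbolic convexity for the mixture model}

With $a_j=\pi^2(j-\frac12)^2$, the product formula for $\cosh$ and Frullani's integral give
\[
\log\cosh t=\sum_{j\ge1}\log\Big(1+\frac{t^2}{a_j}\Big)=\int_0^\infty\big(1-\exp(-ut^2/2)\big)\sum_{j\ge1}\exp(-ua_j/2)\,\frac{du}u .
\]
It suffices to show that $K_u=\E\exp(-u(X^\top\theta)^2/2)$ is convex in $(q,y)$ for each $u>0$. Up to sign, $X^\top\theta\sim\mathcal N(sx,q)$. Using $x^2=q-\|y\|^2$, we find
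\[
2\log K_u=-\log(1+uq)-\frac{us^2x^2}{1+uq}=-\log(1+uq)-s^2+s^2\,\frac{1+u\|y\|^2}{1+uq}.
\]
Each term on the right is convex in $(q,y)$; the last is a quadratic-over-linear function. So $K_u$ is log-convex, and hence convex. \qed

\subsection{Hyperbolic convexity for mixed linear regression}

The auxiliary letters in this subsection are local to it. By continuity we may assume $s>0$. The Fourier transform of $\operatorname{sech}^2$ gives
\[
\log\cosh t=\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\cdot\frac{\omega}{\sinh(\pi\omega/2)}\,d\omega .
\]
The second factor decreases to zero. So $\log\cosh$ is a positive mixture of the functions $L_v(t)=\int_0^{1/v}(1-\cos\omega t)\omega^{-2}d\omega$, $v>0$. It suffices to show that $H(\theta)=\E L_v(YX^\top\theta)$ satisfies
\begin{align}\label{eq:goal}
\nabla^2H\preceq(\partial_xH/x)\,I_d\qquad\text{on }\HH .
\end{align}

\paragraph{A closed form:} Since $L_v$ is even, we may take $Y\mid X\sim\mathcal N(X^\top\theta^*,1)$. Then $Y$ and $X^\top\theta$ are jointly Gaussian. Their covariance is $m=\ip\theta{\theta^*}$, and the product of their variances is $Q=(1+s^2)\|\theta\|^2$. Their product has characteristic function $((1-i\omega m)^2+\omega^2Q)^{-1/2}$. Put $\zeta=v-im$ and $\chi=\sqrt{\zeta^2+Q}$, using principal branches. The substitution $u=1/\omega$ gives
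\[
H=J(m,Q,v):=\int_v^\infty\Big(1-\Re\frac{u}{\sqrt{(u-im)^2+Q}}\Big)du=\Re\big[\chi+im\log(\zeta+\chi)\big]-v .
\]
After rescaling $\theta$, we may write $H=J(\ip\mu\theta,\|\theta\|^2,v)$ with $\mu=\theta^*/\sqrt{1+s^2}$. This function is homogeneous of degree one in $(\theta,v)$, so we need only check~\eqref{eq:goal} at $\|\theta\|=1$.

Write $\mu=m\theta+b\theta^\perp$, with $\theta^\perp$ a unit vector orthogonal to $\theta$. Then $m>0$, $m^2+b^2<1$, and
\[
\partial_xH/x=2J_Q+(m^2+b^2)J_m/m .
\]
By the chain rule and Euler's relation, the Hessian of $H$ in the basis $(\theta,\theta^\perp)$ is
\[
\begin{pmatrix}v^2J_{vv}&-bvJ_{mv}\\-bvJ_{mv}&2J_Q+b^2J_{mm}\end{pmatrix}.
\]
On the orthogonal complement it equals $2J_Q$ times the identity. Define
\[
A_1=(m^2+b^2)J_m/m-b^2J_{mm},\qquad A_2=(m^2+b^2)J_m/m+2J_Q-v^2J_{vv}.
\]
Then~\eqref{eq:goal} follows once we show $J_m,A_1,A_2\ge0$ and $A_1A_2\ge b^2v^2J_{mv}^2$.

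\paragraph{Elliptic coordinates:} Let $p=\Re(1/\chi)$. Differentiating, and then setting $Q=1$, gives
\begin{gather*}
J_m=\Re\big[i\log(\zeta+\chi)-iv/\chi\big],\qquad 2J_Q=p+m\Im(\zeta/\chi),\\
J_{mm}=p+\Re(v\zeta/\chi^3),\qquad J_{vv}=p-\Re(v\zeta/\chi^3),\qquad J_{mv}=-\Im(v\zeta/\chi^3).
\end{gather*}
Write $\zeta=\sinh(\xi-i\psi)$ and $\chi=\cosh(\xi-i\psi)$, with $\xi>0$ and $0<\psi<\pi/2$. Put
\[
u=\sin^2\psi,\quad \gamma=1-u,\quad \alpha=\cosh^2\xi,\quad \varrho=|\chi|^2=\alpha-u,\quad t=(\alpha-1)/\varrho\in(0,1).
\]
Then $\gamma=(1-t)\varrho$, $m^2=\alpha u$, $v^2=t\varrho\gamma$ and $p=\sqrt{\alpha\gamma}/\varrho$. Also
\[
\zeta\bar\chi=\sqrt{\alpha t\varrho}-i\sqrt{u\gamma},\qquad \bar\chi^2=\varrho(1-2tu)+2i\sqrt{\alpha t\varrho\,u\gamma}.
\]
Substituting these into $\zeta/\chi^3=\zeta\bar\chi\cdot\bar\chi^2/\varrho^3$, we obtain
\begin{gather*}
\frac{2J_Q}p=\gamma,\qquad \frac{\Re(v\zeta/\chi^3)}p=t+2ut(1-2t),\qquad
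\frac{J_m}{mp}=\frac\varrho\alpha\Big(\frac{\psi}{\sin\psi\cos\psi}+t\Big),\\
\Big(\frac{vJ_{mv}}p\Big)^2=\frac{ut^2\varrho^2}\alpha\big[\gamma(3t-1)+u(1-t)(4t-1)\big]^2 .
\end{gather*}
The bracket is a convex combination of two numbers of modulus at most $1+t$. The series $\psi/(\sin\psi\cos\psi)=1+\frac23u+\frac8{15}u^2+\cdots$ has positive coefficients. Hence
\begin{align}\label{eq:two}
\Big(\frac{vJ_{mv}}p\Big)^2\le\frac{ut^2(1+t)^2\varrho^2}\alpha,\qquad \frac{J_m}{mp}\ge k:=\frac\varrho\alpha\Big(1+t+\frac{2u}3\Big)>0 .
\end{align}

\paragraph{Lower bound on $A_1$:} We have
\[
A_1/p\ge(m^2+b^2)k-b^2\big(1+t+2ut(1-2t)\big).
\]
The right side is affine in $b^2\in[0,1-\alpha u]$. At $b^2=0$ it is at least $u\varrho(1+t)$. At $b^2=1-\alpha u$, using $\varrho/\alpha=1-u/\alpha$, it equals
\[
u(1+t)\Big(\alpha-\frac1\alpha\Big)+u\Big[\frac{2\varrho}{3\alpha}-2t(1-2t)(1-\alpha u)\Big].
\]
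The bracket is nonnegative, because $2t(1-2t)\le1/4$ and $0\le1-\alpha u\le\varrho/\alpha$. Moreover $\alpha-1/\alpha\ge\alpha-1=t\varrho$. Therefore $A_1/p\ge u\varrho\,t(1+t)$ on the whole interval.

\paragraph{Lower bound on $A_2$:} We have
\[
A_2/p\ge b^2k+\big[\gamma-t\gamma^2\big]+\big[m^2k+2u\varrho\gamma t^2(1-2t)\big].
\]
The first bracket is nonnegative. The second is at least $u\varrho(1+t-2t^2)\ge0$. So $A_2/p\ge b^2\varrho(1+t)/\alpha$.

Multiplying the two bounds gives $A_1A_2/p^2\ge b^2ut(1+t)^2\varrho^2/\alpha$. Since $t\ge t^2$, this is at least $b^2(vJ_{mv}/p)^2$ by~\eqref{eq:two}. This proves~\eqref{eq:goal}. \qed

\subsection{Growth and curvature}

In both models, $f$ depends only on $(|x|,\|y\|)$ and
\[
\nabla^2f(\theta)=I_d-\E\big[WW^\top\operatorname{sech}^2(W^\top\theta)\big].
\]
Thus $\nabla^2f(0)\preceq\nabla^2f(\theta)\preceq I_d$. Computing $\E WW^\top$ gives $(b_1,b_2)=(0,1)$ for the mixture and $(b_1,b_2)=(1,2)$ for the regression. The Lipschitz bound in (H.3) follows from $|\operatorname{sech}^2t-\operatorname{sech}^2t'|\le|t-t'|\,|t+t'|$ and $\sup_{\|u\|=1}\E(u^\top W)^4\le C$. Hence $\|\nabla^2f\|\le C\lambda$ with $\lambda=\min\{1,R^2\}$. Integrating from the nearer of $\pm\theta^*$ gives $\|\nabla f\|\le C\lambda D$.

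It remains to bound $\Delta$ from below. For a large constant $r_*\ge\bar s$ and $r\ge r_*$, we have $\Delta\ge f(\theta)-f(0)\ge r^2/2-Cr\ge cD^2$.

For $r\le r_*$ and a unit vector $u$, let $\varphi=Y^2((u^\top X)^2-1)$. Then $\E_\theta\varphi=b_2(u^\top\theta)^2$ and $\E_\theta\varphi^2\le C$. The divergence $\Delta$ dominates $\int(\sqrt{d\mathbb P_\theta}-\sqrt{d\mathbb P_{\theta^*}})^2$. So Cauchy--Schwarz gives
\[
(\E_\theta\varphi-\E_{\theta^*}\varphi)^2\le2\Delta\,(\E_\theta\varphi^2+\E_{\theta^*}\varphi^2)\le C\Delta .
\]
Take the supremum over $u$. The matrix $\theta\theta^\top-\theta^*\theta^{*\top}$ has rank at most two, and its squared Frobenius norm is $(q-s^2)^2+2s^2\|y\|^2$. By~\eqref{eq:product}, $\Delta\ge cR^2D^2$. This proves (H.2) and (H.3). \qed

\subsection{Stability}

\paragraph{The signs:} Write $X_i=\xi_ie+Z_i$ with $Z_i\perp e$. In both models $Z_i$ is standard Gaussian on $e^\perp$ and independent of $(\xi_i,Y_i)$. The sign $\sigma_i$ of $\xi_i$ is uniform and independent of $(|\xi_i|,Y_i,Z_i)$. The restriction $f_n|_{e^\perp}$ depends only on the $(Y_i,Z_i)$. Let $\iota=0$ for the mixture and $\iota=1$ for the regression. The representation in (H.4) holds with
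\[
\Gamma_i(y)=n^{-1/2}|\xi_i|\big(\iota Z_i^\top y-Y_i\tanh(Y_iZ_i^\top y)\big).
\]
The Lipschitz constant of $\Gamma$ is at most $n^{-1/2}\|AZ\|$, where $Z$ has rows $Z_i^\top$ and $A=\operatorname{diag}(|\xi_i|(1+Y_i^2))$. The Gaussian Chevet inequality~\cite{Vershynin} gives $\E_Z\|AZ\|\le\|A\|_F+\sqrt d\,\|A\|$. Here $\E\|A\|_F\le C\sqrt n$ and $\E\|A\|\le C\ell^{3/2}$. Since $n\ge d\ell^3$, Markov's inequality shows that $\Gamma$ is $C$-Lipschitz with probability at least $1-\delta/2$.

\paragraph{The Hessian:} Let $\E_n$ denote the sample average. In the regression model, $\|\E_nXX^\top-I_d\|\le C\eps$ with probability at least $1-\delta/6$~\cite{Vershynin}. It remains to treat the term $WW^\top\operatorname{sech}^2(W^\top\theta)$.

The function $\operatorname{sech}^2(W^\top\theta)$ is an average of indicators of slabs $S=\{W:|W^\top\theta|<c\}$. Slabs form a class of VC dimension at most $Cd$. By a $1/4$-net of the sphere, it suffices to bound $\sup_S|(\E_n-\E)(u^\top W)^2\mathbf 1_S|$ for at most $9^d$ unit vectors $u$.

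Let $U=(u^\top W)^2\mathbf 1\{Y^2\le C\ell\}$. With probability at least $1-\delta/6$ the truncation affects no observation. By Cauchy--Schwarz it changes each expectation by at most $C/n$. For $k\ge2$,
\[
\E U^k\le(C\ell)^{k-2}\,\E\big[Y^4(u^\top X)^{2k}\big]\le C'\,k!\,(C'\ell)^{k-2}.
\]
Put $\Xi=\sup_S|(\E_n-\E)U\mathbf 1_S|$. The maximal inequality for VC classes~\cite[Theorems 2.6.7 and 2.14.1]{VW} gives $\E\,\Xi\le C\sqrt{d\,\E U^2/n}\le C\eps$.

Following Yurinskii~\cite{Yurinskii}, expose the observations one at a time. The $i$-th martingale difference of $n\Xi$ is at most $U_i+\E U$ in modulus. Bernstein's inequality for martingales then gives
\[
\Xi\le\E\,\Xi+C\big(\sqrt{a/n}+a\ell/n\big)\qquad\text{with probability at least }1-\exp(-a).
\]
Take $a=d\log9+\log(6/\delta)$ and a union bound over the net. As $n\ge d\ell^2$, the bound is at most $C\eps$. This proves (H.4). \qed

\end{document}
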